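\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm i}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}

\title{Exponential and PSPACE-Hard Exchange Paths\\ in Rank-Two Tensor Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exchange refinement is a common last stage in sensor selection. The analysis of spectral-residual continuous greedy (SR-CG), a recent method for frame-potential (FP) tensor sampling, bounds the cost of one pass of its path-guided exchange (PGX) stage but not the number of passes. We show that in exact arithmetic no polynomial bound exists, even for one factor with two columns. We construct $N\times2$ factors with nearly unit rows and $O(N)$-bit entries on which the continuous stage makes no exact gradient query, yet every improving exchange sequence from its output needs $2^{\Omega(N)}$ swaps to reach a local optimum. For general rational entries, deciding whether SR-CG retains a given row is PSPACE-hard. With two modes of rank two, it is PSPACE-hard even to estimate the FP of the output within a factor $cN^2$, for a constant $c>0$, and stopping PGX early can lose a factor of the same order. The single-mode bounds extend to A- and D-optimal exchange with two regressors, from a prescribed start and without repeated rows. The proofs rest on a planar gadget whose nested copies evaluate a quantified formula, whichever improving swaps are chosen.
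\end{abstract}

\section{Introduction}
Frame potential is a convenient criterion for choosing measurements in a linear inverse problem \cite{ranieri}. Under a Kronecker-structured sampler it splits into one factor per mode, and each factor depends only on a small Gram matrix \cite{ortiz}. Testing whether one row should replace another is therefore cheap when the latent dimensions are small. The cost of refining a design by such swaps is governed by how many swaps are needed.

Li, Xu, and Xie \cite{srcg} introduced SR-CG for this problem. It follows a fractional path along certified directions, rounds the endpoint, and applies PGX until no candidate swap lowers the FP. PGX matters in their experiments. It brings the mean FP on generic tensors from $1.141$ to $0.985$ times that of the greedy baseline. On a two-mode rank-two family, it raises the number of optimal cross-mode allocations from 12 to all 20. Their complexity analysis gives the cost of one PGX pass and leaves the number of accepted swaps unbounded. On the generic benchmark this number averages $10.9$. One might hope to prove a polynomial bound from the low rank, from the continuous warm start, or from a better choice among the improving swaps.

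We show that these three features together do not suffice. On our rank-two instances, the design produced by the continuous stage is exponentially far from every reachable local optimum. Moreover, the swaps carry out a polynomial-space computation. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm can reproduce the output of SR-CG, whether or not it performs the swaps.

The paper makes four contributions, all for exact arithmetic.
\begin{enumerate}[leftmargin=1.8em]
\item We build a quadratic descent system in the plane that evaluates quantified subset sum under every order of improving moves (Lemma~\ref{lem:eval}).
\item We realize the system by one $N\times2$ factor on which SR-CG itself selects the required starting design. This gives $2^{\Omega(N)}$ swaps and PSPACE-hardness for every exchange rule (Theorem~\ref{thm:one}). For a single mode, the rank and the order of the exponent are both optimal.
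\item We add a second rank-two mode so that the computation decides the cross-mode allocation. Estimating the output FP within a factor $cN^2$ is then PSPACE-hard, and a polynomial swap limit or an inverse-polynomial relative tolerance can cost a factor $\Omega(N^2)$ (Theorem~\ref{thm:two} and Corollary~\ref{cor:stop}).
\item We transfer the single-mode bounds to A- and D-optimal exchange with two regressors, from a prescribed start and without repeated rows (Corollary~\ref{cor:ad}).
\end{enumerate}

\subsection{Related work}
Exchange methods for experimental design go back to Fedorov \cite{fedorov}. Madan et al.\ \cite{madan} and Lau and Zhou \cite{lau} obtain polynomial-time approximation guarantees from them. Those results concern reaching an approximately optimal value and do not bound the time to exact termination. We know of no published superpolynomial bound for FP, A-, or D-optimal exchange in fixed dimension.

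Sch\"affer and Yannakakis \cite{sy} showed that simple neighborhoods can force exponentially long paths and that the outcome of local search can be PSPACE-hard. Papp \cite{papp} gave an elementary exponential bound for binary quadratic objectives. The closest results are those of Manthey et al.\ \cite{manthey}, who prove both properties for flip search in $2$-means and squared Euclidean Max-Cut. Their dimension is part of the input, whereas our rows lie in the plane. In one dimension, Rohwedder et al.\ \cite{rohwedder} show that swap search for balancing two machines takes $O(n^4)$ steps, while moves of three jobs admit an exponential sequence.

Several ingredients are borrowed. Chains of geometrically scaled planar gadgets that restart one another appear in Vattani's exponential bound for Lloyd's method \cite{vattani}, where the number of centers grows. Roughgarden and Wang \cite{rw} proved PSPACE-hardness for that method. Subset-sum games were used as a source of hardness by Fearnley and Jurdzi\'nski \cite{fj}, and the representation of planar frames by complex squares is standard \cite{goyal}. The difficulty specific to our setting is that all gadgets interact through a single vector in the plane, so each gadget is disturbed by the moves of all the others.

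\section{Problem formulation}
We recall the sampling problem, list the properties of SR-CG that the proofs use, and rewrite rank-two FP in complex coordinates. Throughout, $\langle a,b\rangle=\operatorname{Re}(a\bar b)$ is the Euclidean inner product on $\mathbb C$.

\subsection{Frame-potential sampling and exchange runs}
Let $\mathbf U_r\in\mathbb R^{N_r\times K_r}$, $r=1,\ldots,R$, have full column rank and row set $\mathcal N_r$, and let $N_\Sigma=\sum_rN_r$. A design $\cL=(\cL_1,\ldots,\cL_R)$ with $\cL_r\subseteq\mathcal N_r$ is feasible if $\sum_r|\cL_r|=L$ and $|\cL_r|\ge\kappa_r$, where $\kappa_r\ge K_r$. The objective to be minimized is
\[
F(\cL)=\prod_rF_r(\cL_r),\qquad F_r(\mathcal S)=\sum_{i,j\in\mathcal S}(\bu_i^\top\bu_j)^2 .
\]
An \emph{exchange} drops one retained row and adds one removed row, possibly from another mode, while preserving feasibility. An \emph{exchange run} is any sequence of strictly improving exchanges that continues until none is available.

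\subsection{The stages of SR-CG}
Fix the parameters $\tau_0\in(0,1]$ and $\eta\in(0,1)$ of SR-CG. The algorithm maintains a fractional removal vector $\bx$, initially zero. With $y_i=1-x_i$, put
\[
\mathbf G_r(\bx)=\sum_{i\in\mathcal N_r}y_i\bu_i\bu_i^\top,\qquad
H_r(\bx)=\|\mathbf G_r(\bx)\|_F^2+\sum_{i\in\mathcal N_r}\|\bu_i\|^4y_i(1-y_i).
\]
It increases $\widetilde v(\bx)=1-\prod_rH_r(\bx)/F_r(\mathcal N_r)$, whose partial derivatives in mode $r$ are
\begin{equation}
g_i=\gamma_r\bigl[2\bu_i^\top\mathbf G_r(\bx)\bu_i+(1-2y_i)\|\bu_i\|^4\bigr],\qquad
\gamma_r=\frac{1-\widetilde v(\bx)}{H_r(\bx)}. \label{eq:grad}
\end{equation}
We use three properties from \cite[Algorithm 1, Lemma 3, and Corollary 2]{srcg}.
\begin{enumerate}[label=(S\arabic*),leftmargin=2.8em]
\item Each $g_i$ is enclosed in an interval $I_i$ of length at most $4\gamma_r\|\bu_i\|^2\|\mathbf R_r\|_2$. Here $\mathbf R_r$ is the traceless part of $\mathbf G_r(\bx)-\bar y_r\mathbf G_r(\boldsymbol0)$, and $\bar y_r$ is the mean of $y_i$ in mode $r$. Suppose that a feasible removal set $\cC$ has $\min I_e>\max I_f$ whenever $e\in\cC$, $f\notin\cC$, and $\cC-e+f$ is feasible. Then the direction $\one_\cC$ is selected without an exact gradient query. We call such a set \emph{separated}.
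\item The step is the largest $h$, within the remaining part of a total length one, for which $\widetilde v(\bx+h\one_\cC)-\widetilde v(\bx)\ge(1-\eta)h\sum_{e\in\cC}g_e$. Rounding does not change an integral endpoint.
\item If $N_\Sigma-L\le2L$, PGX examines every feasible exchange and takes the best improving one. It therefore performs an exchange run.
\end{enumerate}

\subsection{Complex coordinates for rank-two factors}
Represent a row $\bu_i\in\mathbb R^2$ by $\zeta_i=(u_{i1}+\ii u_{i2})^2$. Every complex number arises in this way, $|\zeta_i|=\|\bu_i\|^2$, and $2(\bu_i^\top\bu_j)^2=|\zeta_i||\zeta_j|+\langle\zeta_i,\zeta_j\rangle$. Hence
\begin{equation}
F_r(\mathcal S)=\tfrac12T^2+\tfrac12|z|^2,\qquad T=\sum_{i\in\mathcal S}|\zeta_i|,\qquad z=\sum_{i\in\mathcal S}\zeta_i, \label{eq:fp}
\end{equation}
and the Gram matrix has eigenvalues $(T\pm|z|)/2$. If $T(\bx)$ and $z(\bx)$ denote the sums over the whole mode with weights $y_i$, the bracket in \eqref{eq:grad} equals
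\begin{equation}
|\zeta_i|T(\bx)+\langle\zeta_i,z(\bx)\rangle+(1-2y_i)|\zeta_i|^2. \label{eq:bracket}
\end{equation}

\section{A planar descent system for quantified subset sum}
The construction has one gadget for each level of a recursion. A gadget resets the next smaller gadget, waits for its answer, and repeats the call once if necessary. The bits chosen along the recursion leave small residual displacements, which the last gadget tests against a target.

\subsection{The source problem and line systems}
An instance of \emph{quantified subset sum} consists of integers $\mu_0,\ldots,\mu_{n-1},\mu_*$ in binary, with $n$ even. Set $M=1+|\mu_*|+\sum_k|\mu_k|$. For a bit string $\beta$ of length $n$, let $\val(\beta)$ be true if and only if $\sum_k\mu_k\beta_k=\mu_*$. For shorter strings, let
\begin{equation}
\val(\beta)=\neg\bigl(\val(\beta0)\wedge\val(\beta1)\bigr). \label{eq:nand}
\end{equation}
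The value of the instance is that of the empty string. The next lemma is the usual subset-sum reduction with quantifiers attached.

\begin{lemma}[Hardness of the source problem]\label{lem:source}
Deciding whether an instance is true is PSPACE-hard.
\end{lemma}
\begin{proof}
By \eqref{eq:nand}, the instance asserts $\exists\beta_0\forall\beta_1\cdots\exists\beta_{n-2}\forall\beta_{n-1}:\sum_k\mu_k\beta_k=\mu_*$. We reduce from quantified 3-CNF formulas \cite{sm}. Give each clause two innermost existential slack bits. The clause holds exactly when its number of true literals plus these bits can equal $3$. Multiply the equation of clause $j$ by $10^j$ and add. Each left-hand side lies in $\{0,\ldots,5\}$, so the resulting integer equation is equivalent to the system. Variables of weight zero make the quantifiers alternate.
\end{proof}
Padding with pairs of zero weights also lets us assume that $n$ exceeds any fixed constant.

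A \emph{line system} has finitely many variables $\alpha$. Each has a direction $w_\alpha\in\mathbb C$, a finite set of real \emph{sites} containing $0$, and a \emph{threshold} $\theta_\alpha(\cdot)$ that is constant on each gap between consecutive sites. A state $\bs$ assigns a site to every variable. Its displacement and energy are
\[
Z(\bs)=\sum_\alpha s_\alpha w_\alpha,\qquad
E(\bs)=\sum_{\alpha<\alpha'}\langle w_\alpha,w_{\alpha'}\rangle s_\alpha s_{\alpha'}-\sum_\alpha\int_0^{s_\alpha}\theta_\alpha(t)\,dt .
\]
A \emph{move} sends one variable to any other site. Moving $\alpha$ from $s$ to $s'$ changes the energy by
\begin{equation}
\int_s^{s'}\bigl(f_\alpha-\theta_\alpha(t)\bigr)\,dt,\qquad f_\alpha=\langle w_\alpha,Z-s_\alpha w_\alpha\rangle. \label{eq:move}
\end{equation}
We call $f_\alpha$ the \emph{field} and $f_\alpha-\theta_\alpha$ the \emph{excess} on a gap. An upward move across one gap lowers the energy exactly when the excess is negative. A \emph{descent} is a finite sequence of moves that never increase $E$. Neutral moves are included so that the analysis survives a small perturbation of $E$.

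\subsection{The five-variable gadget}
The gadget is the following line system, where $\Lambda$ is a large integer and thresholds are listed from the lowest gap to the highest.
\begin{center}
\begin{tabular}{clll}
\toprule
$j$ & $w_j$ & sites & thresholds\\
\midrule
1 & $6+\ii$ & $-7,0,1,6$ & $251,\ 0,\ -37$\\
2 & $-2-6\ii$ & $-14,-1,0,1,2,3,12$ & $12.5,\ 1,\ -17,\ -107,\ -119,\ -209$\\
3 & $\ii$ & $-2,0,15,17$ & $6,\ -4.5,\ -11$\\
4 & $5+\ii$ & $0,38\Lambda$ & $0$\\
5 & $4+\ii$ & $0,45\Lambda$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Variables 4 and 5 are the \emph{true flag} and the \emph{false flag}. A flag is up when it is nonzero. The \emph{initial state} is $\bs^\circ=(-7,-14,17,0,0)$, and we write $d=\sum_js_jw_j$ for the displacement of one gadget. When both flags are down,
\begin{equation}
\begin{gathered}
f_1=-18s_2+s_3,\qquad f_2=-18s_1-6s_3,\qquad f_3=s_1-6s_2,\\
f_4=31s_1-16s_2+s_3,\qquad f_5=25s_1-14s_2+s_3.
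\end{gathered}\label{eq:fields}
\end{equation}

\begin{table}[t]
\centering\small
\setlength{\tabcolsep}{4pt}
\caption{Phases of the isolated gadget, with both flags down. In phase 0, $c\in\{0,15,17\}$. A number in the last two columns is the phase reached by the move.}
\label{tab:phases}
\begin{tabular}{rlrrrrrll}
\toprule
phase & $(s_1,s_2,s_3)$ & $f_1$ & $f_2$ & $f_3$ & $f_4$ & $f_5$ & decreasing & neutral\\
\midrule
0 & $(-7,-14,c)$ & $252+c$ & $126-6c$ & $77$ & $7+c$ & $21+c$ & lower $s_3$ & \\
1 & $(-7,-14,-2)$ & $250$ & $138$ & $77$ & $5$ & $19$ & 2 & \\
2 & $(0,-14,-2)$ & $250$ & $12$ & $84$ & $222$ & $194$ & 3 & \\
3 & $(0,-1,-2)$ & $16$ & $12$ & $6$ & $14$ & $12$ & & 4\\
4 & $(0,-1,0)$ & $18$ & $0$ & $6$ & $16$ & $14$ & 5 & 3\\
5 & $(0,0,0)$ & $0$ & $0$ & $0$ & $0$ & $0$ & & 6, either flag\\
6 & $(1,0,0)$ & $0$ & $-18$ & $1$ & $31$ & $25$ & 7 & 5\\
7 & $(1,1,0)$ & $-18$ & $-18$ & $-5$ & $15$ & $11$ & 8 & \\
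8 & $(1,1,15)$ & $-3$ & $-108$ & $-5$ & $30$ & $26$ & 9 & \\
9 & $(1,2,15)$ & $-21$ & $-108$ & $-11$ & $14$ & $12$ & & 10\\
10 & $(1,2,17)$ & $-19$ & $-120$ & $-11$ & $16$ & $14$ & 11 & 9\\
11 & $(1,3,17)$ & $-37$ & $-120$ & $-17$ & $0$ & $0$ & & 12, either flag\\
12 & $(6,3,17)$ & $-37$ & $-210$ & $-12$ & $155$ & $125$ & 13 & 11\\
13 & $(6,12,17)$ & $-199$ & $-210$ & $-66$ & $11$ & $-1$ & false flag & \\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[Moves of the isolated gadget]\label{lem:table}
In each phase of Table~\ref{tab:phases}, the listed moves are decreasing or neutral as indicated, and every other move strictly increases the energy.
\end{lemma}
\begin{proof}
The fields follow from \eqref{eq:fields}. The thresholds of each variable decrease, so \eqref{eq:move} is convex in $s'$. It therefore suffices to check the adjacent sites and, after a listed move, the next site in the same direction. Comparing each field with the thresholds on the adjacent gaps gives the listed moves. Continuing past a neutral move increases the energy because the thresholds are distinct. Continuing one site past the decreasing move in phases $1,2,4,6,7,8,10$ gives total changes $243,4.5,16,88,4.5,10,800$, respectively. In phases 12 and 13 there is no further site. In phase 0, $f_3$ exceeds every threshold of variable 3.
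\end{proof}

The displacements needed below are
\begin{equation}
\begin{array}{c|ccccc}
\text{phase} & 3,\,9 & 4,\,10 & 5,\,11 & 6 & 12\\ \hline
d & 2+4\ii & 2+6\ii & 0 & w_1 & 5w_1
\end{array}\label{eq:disp}
\end{equation}
Thus the gadget has zero displacement in two different states. In these states a much smaller gadget can run undisturbed.

\subsection{Nested gadgets}
Let $1/\eps$ be an integer, and set $\lambda=\eps(-1+\ii)$ and $\xi=\eps^2/M$. In this section the constants in $O(\cdot)$ are independent of $\Lambda$, $\eps$, and the instance. We fix $\Lambda$ sufficiently large and then fix $\eps$ so that $\eps\Lambda$ is sufficiently small. Both are absolute constants.

The full system has levels $k=0,\ldots,n$. Level $k+1$ is the \emph{child} of level $k$. Each level is obtained from the gadget in three steps.

First, shift site $3$ of variable 2 and site $17$ of variable 3 so that the displacement in phase 11 becomes
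\begin{equation}
\xi\mu_k\lambda^{n-k}(2-11\ii)\quad\text{if }k<n,\qquad \xi M(-1+4\ii)\quad\text{if }k=n. \label{eq:residual}
\end{equation}
Since $w_2,w_3$ form a basis of the plane, the shifts are uniquely determined and are $O(\eps^2)$. We keep the old names for the sites and phases.

Second, add the following corrections to the thresholds.
\begin{center}
\begin{tabular}{llll}
\toprule
variable & gap & level $k<n$ & level $n$\\
\midrule
1 & $(0,1)$ & $-1215.5\Lambda\eps$ & $\xi(\mu_*+1/2)$\\
1 & $(1,6)$ & $-1215.5\Lambda\eps$ & $\xi(\mu_*-1/2-2M)$\\
3 & $(-2,0)$ and $(15,17)$ & $-107\eps$ & $\eps$\\
4 & $(0,38\Lambda)$ & $-989\Lambda\eps$ & $-\xi(\mu_*+M-1/2)$\\
5 & $(0,45\Lambda)$ & $-1/2$ & $-3\xi(\mu_*+1/2)$\\
\bottomrule
\end{tabular}
\end{center}

Third, multiply the directions by $\lambda^k$ and the thresholds by $|\lambda|^{2k}$. If $d_k$ is the displacement of level $k$ before this scaling, then $Z=\sum_k\lambda^kd_k$. We quote fields and excesses at level $k$ after division by $|\lambda|^{2k}$. In these units, the other levels contribute $\langle w_j,\sum_{l\ne k}\lambda^{l-k}d_l\rangle$ to the field of variable $j$.

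A level is \emph{parked at bit $0$} in phase 5 and \emph{parked at bit $1$} in phase 11. Suppose that levels $0,\ldots,k-1$ are parked and level $k$ is in a listed phase. The field of its variable $j$ is then
\begin{equation}
f_j+\langle w_j,\lambda d_{k+1}\rangle+O(\eps^2\Lambda), \label{eq:nested}
\end{equation}
where $f_j$ is the tabulated value and $d_{n+1}=0$. All shifts, field changes, and corrections are $O(\eps\Lambda)$, except for the correction $-1/2$, which cannot change the sign of a nonzero integer $f_5$. Hence every strict comparison in Lemma~\ref{lem:table} remains valid, whatever the deeper levels do. Only the neutral moves remain to be decided.

\begin{lemma}[Latching]\label{lem:latch}
Suppose that levels $0,\ldots,k-1$ are parked.
\begin{enumerate}[label=(\roman*)]
\item If level $k$ is in phase 6 or 12, no nonincreasing move at a deeper level increases the field of variable 1 of level $k$.
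\item If level $k$ raises a flag from a listed phase by a strictly decreasing move, its flags remain unchanged during every subsequent descent of levels $k,\ldots,n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let a move change $Z$ by $\lambda^k\Delta$. The argument of $\lambda$ is a multiple of $\pi/4$, so $\Delta/|\Delta|$ belongs to a fixed finite set. Thus $\langle w_j,\Delta\rangle>0$ implies $\langle w_j,\Delta\rangle\ge c_0|\Delta|$ for an absolute constant $c_0>0$.

In case (i), \eqref{eq:move} and \eqref{eq:disp} show that the energy change divided by $|\lambda|^{2k}$ is $a\langle w_1,\Delta\rangle+O(\eps\Lambda)|\Delta|$, with $a\in\{1,5\}$. A nonincreasing move therefore has $\langle w_1,\Delta\rangle\le0$, and this quantity is the change of the field.

In case (ii), let $j$ be the raised flag. While it is the only flag up at level $k$, a move of any other variable at levels $k,\ldots,n$ has scaled energy change $a\langle w_j,\Delta\rangle+O(1)|\Delta|$, with $a\ge38\Lambda$. A nonincreasing move again has $\langle w_j,\Delta\rangle\le0$. The excess of flag $j$ stays negative, so it cannot be lowered. The other flag cannot be raised because $\langle w_4,w_5\rangle>0$.
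\end{proof}

\subsection{Evaluation under every descent order}
\begin{lemma}[Forced evaluation]\label{lem:eval}
Hold levels $0,\ldots,k-1$ parked at the bits of a string $\beta$. Start level $k$ in $\bs^\circ$ and the deeper levels in arbitrary states. Every descent of levels $k,\ldots,n$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Until level $k$ raises a flag, a strictly decreasing move is available at these levels.
\item The first flag raised at level $k$ is the one for $\val(\beta)$, and the flags of level $k$ do not change afterward.
\item Raising it takes at least $2^{\lfloor(n-k)/2\rfloor}$ moves if $\val(\beta)$ is true, and at least $2^{\lceil(n-k)/2\rceil}$ moves otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
We use downward induction on $k$. In every case below the flag is raised by a strictly decreasing move, so its persistence follows from Lemma~\ref{lem:latch}(ii).

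\emph{The last level.} Let $k=n$ and $\rho=\sum_l\mu_l\beta_l-\mu_*$, an integer with $|\rho|\le M-1$. In phases 3 and 9, variable 3 has upward excess $-\eps+O(\eps^2)<0$. The inner products of $(w_1,w_4,w_5)$ with $2-11\ii$ are $(1,-1,-3)$, and those with $-1+4\ii$ are $(-2,-1,0)$. By \eqref{eq:residual}, the upward excesses of variables $1,4,5$ are exactly
\begin{align*}
\text{phase 5:}&\quad \xi(\rho-\tfrac12),\quad \xi(M-\tfrac12-\rho),\quad 3\xi(\tfrac12-\rho),\\
\text{phase 11:}&\quad \xi(\rho+\tfrac12),\quad -\xi(\rho+\tfrac12),\quad 3\xi(\tfrac12-\rho).
\end{align*}
There is no deeper level, so reversing the preceding move increases the energy. If $\rho>0$, the only exit from phase 5 raises the false flag. If $\rho=0$, the level proceeds to phase 11 and raises the true flag. If $\rho<0$, it proceeds to phase 13 and raises the false flag. This proves the lemma for $k=n$.

Now let $k<n$ and write $d_{k+1}=X+\ii Y$. The relevant terms of \eqref{eq:nested} are
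\[
\langle w_3,\lambda d_{k+1}\rangle=\eps(X-Y),\quad
\langle w_1,\lambda d_{k+1}\rangle=-\eps(5X+7Y),\quad
\langle w_4,\lambda d_{k+1}\rangle=-\eps(4X+6Y).
\]

\emph{Resetting the child.} By \eqref{eq:disp}, $\lambda^{-1}d_k$ equals $(1-3\ii)/\eps$ in phases 3 and 9 and $(2-4\ii)/\eps$ in phases 4 and 10, up to $O(\eps)$. On every gap, the excesses of the five child variables are therefore
\[
\eps^{-1}(3,16,-3,2,1)+O(\Lambda)\quad\text{and}\quad\eps^{-1}(8,20,-4,6,4)+O(\Lambda),
\]
respectively. In all four phases, a child move toward $\bs^\circ$ strictly decreases the energy, and a move away from $\bs^\circ$ strictly increases it.

In the child's variables, $X-Y=5s_1+4s_2-s_3+4s_4+3s_5$. Up to $O(\eps^2)$, this is $-108$ at $\bs^\circ$ and at least $-106$ elsewhere. The excess for the moves $3\to4$ and $9\to10$ is $\eps(X-Y+107)+O(\eps^2\Lambda)$. It is negative when the child is in $\bs^\circ$ and positive otherwise. Hence a strictly decreasing move always exists in phases 3 and 9, and level $k$ can advance only after the child has been reset. In phases 4 and 10 the child cannot move, so level $k$ cannot move back. It therefore enters phase 5 or 11 with its child in $\bs^\circ$.

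\emph{Waiting for the child.} While level $k$ stays in phase 5 or 11, the induction hypothesis applies to the child, with string $\beta0$ or $\beta1$. At most one child flag is up, and
\begin{equation}
(5X+7Y,\ 4X+6Y)=O(1)+
\begin{cases}
(0,0)&\text{if no flag is up},\\
(1216\Lambda,988\Lambda)&\text{if the true flag is up},\\
(1215\Lambda,990\Lambda)&\text{if the false flag is up}.
\end{cases}\label{eq:read}
\end{equation}
Up to $O(\eps^2\Lambda)$, the upward excesses of variables 1 and 4 of level $k$ are
\[
\eps(1215.5\Lambda-5X-7Y)\quad\text{and}\quad\eps(989\Lambda-4X-6Y).
\]
The excess of variable 5 is $1/2+O(\eps\Lambda)>0$. Thus level $k$ cannot move before the child raises a flag, and until then the induction hypothesis supplies a strictly decreasing move. Afterward level $k$ has exactly one nonincreasing move, which is strictly decreasing. It advances variable 1 if the child is true and raises its own true flag if the child is false.

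\emph{Returning.} By Lemma~\ref{lem:latch}(i), the moves $5\to6$ and $11\to12$ cannot be reversed. All remaining transitions are strict in Table~\ref{tab:phases}. Level $k$ therefore returns true as soon as one call returns false. If both calls return true, it reaches phase 13 and returns false. This agrees with \eqref{eq:nand} and proves (a) and (b).

For (c), put $h=n-k$. A false return requires two true calls, hence at least $2\cdot2^{\lfloor(h-1)/2\rfloor}=2^{\lceil h/2\rceil}$ moves. A true return requires a false call, hence at least $2^{\lceil(h-1)/2\rceil}=2^{\lfloor h/2\rfloor}$ moves.
\end{proof}
Only the top level needs a specified starting state. This freedom allows the continuous stage of SR-CG to initialize the system.

\section{Lower bounds and complexity}
We first realize the line system by a rank-two factor and determine the continuous path on it. The single-mode bound follows. We then treat cross-mode allocation, early stopping, and other design criteria.

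\subsection{Realization by a rank-two factor}
Put $m=n+1$ and number the variables $\alpha=1,\ldots,5m$. From now on, $w_\alpha$ and $\theta_\alpha$ include the scaling of their level. Let $b=\Gamma(1-3\ii)$, where the absolute integer constant $\Gamma$ is sufficiently large compared with $\Lambda$. Completing the square gives
\begin{equation}
E(\bs)+E_0=\tfrac12|Z(\bs)-b|^2+\sum_\alpha c_\alpha(s_\alpha), \label{eq:square}
\end{equation}
where $E_0$ is constant and $c_\alpha(s)$ is $s\langle b,w_\alpha\rangle-\frac12s^2|w_\alpha|^2-\int_0^s\theta_\alpha$ minus its minimum over the sites.

Modulo $\pi/4$, the arguments of the directions are $0$ and $\arctan(1/j)$ for $j\in\{2,4,5,6\}$, whereas that of $b$ is $\arctan(1/3)$. No direction is perpendicular to $b$, so $|\langle b,w_\alpha\rangle|=\Omega(\Gamma|\lambda|^k)$ at level $k$. The other terms of $c_\alpha$ have slope $O(\Lambda|\lambda|^{2k})$. Thus each $c_\alpha$ is strictly monotone and vanishes at exactly one site. Let $\bs^0$ be the state formed by these sites. The inner products of $1-3\ii$ with the five directions of level 0 are $(3,16,-3,2,1)$, so level 0 of $\bs^0$ is $\bs^\circ$.

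All values of $E$ and $c_\alpha$ are rational, with a common denominator $D\le(2^nM)^{O(1)}$. Set
\[
\ell=16m,\qquad\delta=(2^nM)^{-C},\qquad\sigma=\delta^2,
\]
where $C$ is a sufficiently large integer depending only on $\eta$. The notation $O^*(\cdot)$ hides factors polynomial in $n$. Our choice makes every $O^*(\delta)$ term below negligible compared with $\eta/(D\ell^4)$.

Choose a unit number $\omega_\alpha$ perpendicular to $w_\alpha$ with $\langle\omega_\alpha,b\rangle\ge0$. Put $\omega_0=(5+7\ii)/\sqrt{74}$ and $p_\alpha=e^{\ii\alpha\delta}\omega_\alpha$ for $0\le\alpha\le5m$. The $\omega_\alpha$ belong to a fixed finite set, so the $p_\alpha$ are at least $\delta/2$ apart. The factor has four kinds of rows, given in complex coordinates.
\begin{enumerate}[leftmargin=1.8em]
\item For each of the $19m$ pairs of a variable $\alpha$ and a site $s$, a \emph{site row}
\[
\zeta_{\alpha,s}=\Bigl(1+\frac{\sigma^2c_\alpha(s)}\ell\Bigr)e^{\ii\alpha\delta}\frac{\omega_\alpha+\sigma sw_\alpha}{|\omega_\alpha+\sigma sw_\alpha|}
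=p_\alpha+\sigma sw_\alpha+O^*(\sigma\delta).
\]
\item One \emph{marker row} $p_0$.
\item $11m-1$ \emph{light rows} of modulus $1-\delta$ whose sum is $-\sigma b-\sum_{\alpha=0}^{5m}p_\alpha$.
\item $16m$ \emph{heavy rows} of modulus $1+\delta$ that make the sum of all rows zero.
\end{enumerate}
The last two groups have even size, and their required sums have modulus at most $5m+2$ and $14m+1$. Each group can therefore be split equally between two directions symmetric about its required sum. There are $46m$ rows in total.

Finally, round the real coordinates of the rows to multiples of $\delta^8$. This takes polynomial time and gives entries with $O(n+\log M)$ bits. It changes the quantities compared below by $O^*(\delta^8)$, while every strict comparison we use has margin at least $\delta^6$. We omit this error from the formulas.

For a state $\bs$, let $\cL(\bs)$ consist of the rows $\zeta_{\alpha,s_\alpha}$, the marker, and all light rows. It has $\ell$ rows. Write $\cL^0=\cL(\bs^0)$ and $T_0=\ell-(11m-1)\delta$. The rows of $\cL^0$ have modulus at most one and total modulus $T_0$. Every other row has modulus at least $1+\sigma^2/(D\ell)$.

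\begin{lemma}[Exchanges simulate descents]\label{lem:sim}
Every improving exchange from $\cL(\bs)$ leads to $\cL(\bs')$ for a nonincreasing move $\bs\to\bs'$. Every strictly decreasing move gives an improving exchange.
\end{lemma}
\begin{proof}
For $\cL(\bs)$ we have
\begin{equation}
T=T_0+\frac{\sigma^2}\ell\sum_\alpha c_\alpha(s_\alpha),\qquad z=\sigma\bigl(Z(\bs)-b\bigr)+O^*(\sigma\delta). \label{eq:Tz}
\end{equation}
Equations \eqref{eq:fp} and \eqref{eq:square} give
\begin{equation}
F_1(\cL(\bs))=\tfrac12T_0^2+\sigma^2\bigl[E(\bs)+E_0+O^*(\delta)\bigr]=\tfrac12T_0^2+O^*(\delta^4). \label{eq:sim}
\end{equation}
Nonzero energy differences are at least $1/D$ in absolute value. This proves both claims for exchanges between sites of the same variable.

Consider any other exchange. If it drops a light row or adds a heavy row, the new design has $T\ge T_0+\delta/2$. Otherwise it replaces a row near $p_\alpha$ by one near a different $p_{\alpha'}$, and the new design has $T\ge T_0$ and $|z|\ge\delta/4$. In both cases its FP is at least $T_0^2/2+\delta^2/32$, which exceeds \eqref{eq:sim}.
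\end{proof}

\subsection{Single-mode lower bound}
\begin{lemma}[Continuous path]\label{lem:path}
On this factor, with $R=1$, $L=\ell$, and $\kappa_1=2$, the continuous stage takes $O(1/\eta)$ steps, makes no exact gradient query, and ends at the integral design $\cL^0$.
\end{lemma}
\begin{proof}
Let $\cC$ be the complement of $\cL^0$, of size $B=30m$, and consider $\bx=t\one_\cC$. The sums of $\zeta_i$ over $\cL^0$ and over $\cC$ are both $O^*(\sigma)$. Hence $z(\bx)$ and $\|\mathbf R_1\|_2$ are $O^*(\sigma)$, and
\begin{equation}
T(\bx)=\ell+(1-t)B+O^*(\delta),\qquad H_1(\bx)=\tfrac12T(\bx)^2+Bt(1-t)+O^*(\delta). \label{eq:H}
\end{equation}
As a function of $t$, $H_1$ is a quadratic with coefficients $O(\ell^2)$, and both $H_1$ and $-H_1'$ are $\Theta(\ell^2)$ on $[0,1]$. Along this line, $\widetilde v$ therefore has first derivative $\Theta(1)$ and second derivative $O(1)$. By (S2), a step in direction $\one_\cC$ has length at least $\min\{c_1\eta,1-t\}$ for an absolute constant $c_1>0$.

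It remains to show that $\cC$ is separated at $t=0$ and for $t\ge c_1\eta$. At $t=0$ the intervals have length zero and $z(\bx)=0$. Expression \eqref{eq:bracket} becomes $|\zeta_i|T(\boldsymbol0)-|\zeta_i|^2$, which increases with $|\zeta_i|$ over the range that occurs. The rows of $\cC$ have the largest moduli, so $\cC$ is separated. For $t\ge c_1\eta$, the expression equals $T(\bx)-1+2t+O^*(\delta)$ on $\cC$ and $T(\bx)-1+O^*(\delta)$ outside $\cC$. The intervals have length $\gamma_1O^*(\sigma)$, so separation persists. By (S1), every step uses $\one_\cC$.
\end{proof}

\begin{theorem}[Single-mode lower bound]\label{thm:one}
Fix $\tau_0\in(0,1]$ and $\eta\in(0,1)$. From a quantified subset-sum instance with sufficiently large even $n$, one can construct in polynomial time a sampling instance with
\[
R=1,\qquad K_1=\kappa_1=2,\qquad N_1=46(n+1),\qquad L=16(n+1),
\]
and a row $i_*$. The entries are rational with $O(n+\log M)$ bits, the squared row norms are within $2^{-n}$ of one, and the following hold in exact arithmetic.
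\begin{enumerate}[label=(\alph*)]
\item The continuous stage of SR-CG reaches an integral design $\cL^0$ in $O(1/\eta)$ steps, with no exact gradient query.
\item Every exchange run from $\cL^0$, including that of PGX, has at least $2^{n/2}$ exchanges.
\item The final design of every such run contains $i_*$ if and only if the instance is true.
\end{enumerate}
In particular, deciding whether SR-CG retains a given row is PSPACE-hard for $R=1$ and $K_1=2$.
\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{lem:path}. Since $N_1-L=30m\le2L$, PGX performs an exchange run by (S3). By Lemma~\ref{lem:sim}, every run from $\cL^0$ follows a descent from $\bs^0$ and cannot stop while a strictly decreasing move exists. Apply Lemma~\ref{lem:eval} with $k=0$, and let $i_*$ be the site row for the raised true flag of level 0. This gives (b) and (c), and Lemma~\ref{lem:source} gives the hardness.
\end{proof}

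Taking all weights and the target to be zero gives $2^{\Omega(N_1)}$ exchanges with $O(N_1)$-bit entries. For a single mode, this bound is sharp in three respects. A run never repeats a design, so it has fewer than $2^{N_1}$ exchanges. If $K_1=1$, each improving exchange replaces a row by a shorter one, so a run has at most $N_1^2$ exchanges. Finally, if $K_1=2$ and the entries are $q$-bit integers after a common scaling, FP is an integer of size $O(N_1^216^q)$, so $q=\Omega(N_1)$ is necessary. The theorem extends to every fixed order $R$ by appending modes with $\mathbf U_r=\mathbf I_2$ and $\kappa_r=2$ and adding two to $L$ for each.

\subsection{Cross-mode allocation and early stopping}
In Theorem~\ref{thm:one}, the entire run changes the FP by an exponentially small amount. With a second mode, the outcome of the computation changes it by a polynomial factor.

\begin{theorem}[Two-mode allocation gap]\label{thm:two}
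Under the assumptions of Theorem~\ref{thm:one}, let $\ell=16(n+1)$. One can construct in polynomial time an instance with $R=2$, $K_1=K_2=2$, $(\kappa_1,\kappa_2)=(2,\ell+2)$, $L=2\ell+2$, and $N_\Sigma\le5\ell$. Its entries have $O(n+\log M)$ bits, and its squared row norms are $1+O(1/n)$. The continuous stage of SR-CG reaches an integral design in $O(1/\eta)$ steps, with no exact gradient query. Every exchange run from that design, including that of PGX, satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item It has at least $2^{n/2}$ exchanges. Throughout the first $2^{n/2}$ of them, the allocation $(|\cL_1|,|\cL_2|)$ is $(\ell,\ell+2)$ and $F\ge\ell^4/5$.
\item If the instance is false, the run ends with allocation $(\ell,\ell+2)$ and $F\ge\ell^4/5$.
\item If the instance is true, the run ends with allocation $(2,2\ell)$ and $F\le15\ell^2$.
\end{enumerate}
Consequently, if $F_{\rm out}$ is the FP returned by SR-CG, computing a number between $F_{\rm out}$ and $N_\Sigma^2F_{\rm out}/2000$ is PSPACE-hard on these instances.
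\end{theorem}
\begin{proof}
Mode 1 is the factor constructed above. Define $\vartheta$, $\varrho$, and $\ell'>0$ by
\[
\vartheta=\frac{1215.5\Lambda+16\Gamma}{\sqrt{74}},\qquad
\varrho=1-\frac{2(T_0-1+\sigma\vartheta)}{T_0^2},\qquad
1+\frac2{\ell'}+\frac2{\ell'^2}=\frac1\varrho .
\]
Since $(1+2/\ell+2/\ell^2)\varrho=1+4/\ell^4+O^*(\delta)$, we have $\ell<\ell'\le\ell+O(\ell^{-2})$. Mode 2 has $\ell+2$ \emph{short rows} of squared norm $\ell'/(\ell+2)$ and $\ell$ unit rows. Half the rows of each kind lie on each coordinate axis, and coordinates are rounded as before. Then $N_\Sigma=78m+2\le5\ell$ and $N_\Sigma-L=46m\le2L$, so (S3) applies.

The intended starting design retains $\cL^0$ and the short rows. These are the rows of smallest norm in their modes. By \eqref{eq:fp}, every design with allocation $(\ell,\ell+2)$ satisfies
\begin{equation}
F\ge\tfrac14T_0^2\ell'^2\ge\ell^4/5. \label{eq:floor}
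\end{equation}

\emph{Continuous stage.} Let $\cC$ be the complement of the starting design, with $B_1=30m$ and $B_2=16m$ rows in the two modes, and let $\bx=t\one_\cC$. The step-length bound and the comparisons within mode 1 are as in Lemma~\ref{lem:path}. In mode 2, $z(\bx)=0$ and the intervals have length zero, so \eqref{eq:bracket} separates the unit rows from the short rows.

The quota of mode 2 is tight. The only other feasible comparison is therefore between a unit row $e$ of mode 2 and a retained row $f$ of mode 1. Put
\[
T_1=\ell+(1-t)B_1,\qquad T_2=\ell'+(1-t)B_2,\qquad\psi(T,B)=\frac{T-1}{T^2/2+Bt(1-t)}.
\]
Equations \eqref{eq:grad}, \eqref{eq:bracket}, and \eqref{eq:H} give
\[
\frac{\min I_e-\max I_f}{1-\widetilde v(\bx)}=\psi(T_2,B_2)-\psi(T_1,B_1)+\frac{2t}{H_2(\bx)}+O^*(\delta).
\]
For $\ell\le T\le3\ell$ and $0\le B\le2\ell$, the function $\psi$ is nonincreasing in $B$ and has $\partial_T\psi=-\Theta(\ell^{-2})$. If $t\le1/2$, then $T_2\le T_1-1$, and the right-hand side is $\Omega(\ell^{-2})$. If $t>1/2$, then $T_2\le T_1+O(\ell^{-2})$. The difference of the two $\psi$ terms is then at least $-O(\ell^{-4})$, while $2t/H_2=\Omega(\ell^{-2})$. Thus $\cC$ is separated at every step.

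\emph{The first cross-mode exchange.} Suppose that mode 1 retains $\cL(\bs)$, where $\bs$ lies on a descent from $\bs^0$, and that mode 2 retains the short rows. An exchange within mode 2 increases its FP, and a transfer from mode 2 to mode 1 is infeasible. Adding a unit row multiplies $F_2$ by $1/\varrho$. A transfer from mode 1 to mode 2 therefore improves $F$ exactly when the deletion multiplies $F_1$ by less than $\varrho$.

Deleting row $i$ lowers $F_1$ by $T|\zeta_i|+\langle z,\zeta_i\rangle-|\zeta_i|^2$. For a light row this is at most $T_0-1-\delta$, which is insufficient. For the marker ($\alpha=0$) or a site row of variable $\alpha$, equations \eqref{eq:Tz} and \eqref{eq:sim} give
\begin{equation}
\frac{F_1(\cL(\bs)-i)}{F_1(\cL(\bs))}=\varrho+\frac{2\sigma}{T_0^2}\bigl[\vartheta-\langle Z(\bs)-b,\omega_\alpha\rangle+O^*(\delta)\bigr]. \label{eq:trigger}
\end{equation}
For a site row the bracket exceeds one, because $\langle b,\omega_\alpha\rangle\ge0$, $|Z|=O(\Lambda)$, and $\Gamma$ is large. For the marker it equals
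\[
\bigl(1215.5\Lambda-\langle Z,5+7\ii\rangle\bigr)/\sqrt{74}+O^*(\delta).
\]
Here $Z=d_0+O(\eps\Lambda)$, and at most one flag of level 0 is up. By the values in \eqref{eq:read}, the bracket is less than $-1$ if the true flag is up and greater than $1$ otherwise.

Thus the run follows a descent until the true flag of level 0 is raised. Lemmas~\ref{lem:eval} and~\ref{lem:sim}, together with \eqref{eq:floor}, prove (a) and (b). In a true instance the flag stays up during all further exchanges within mode 1, so the run cannot end without a cross-mode exchange that drops the marker. Before that exchange, $F=\frac14T_0^2\ell'^2(1+O^*(\sigma^2))$. By \eqref{eq:trigger}, the exchange lowers $F$ by a relative amount $\Omega(\sigma/\ell^2)$. The new value is below $\frac14T_0^2\ell'^2$, so \eqref{eq:floor} prevents a return to allocation $(\ell,\ell+2)$.

\emph{The remaining exchanges.} Consider any design with $k=|\cL_1|\in\{3,\ldots,\ell-1\}$. Summing the deletion gains over $\cL_1$ gives $2F_1-\sum_{i\in\cL_1}|\zeta_i|^2$. Since $F_1\ge k^2(1-\delta)^2/2$, some deletion multiplies $F_1$ by at most $1-2/k+2/k^2+O(\delta)$. The main term is largest at $k=\ell-1$.

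In mode 2, the retained squared norms sum to some $T\ge\ell+1$. An axis carrying at most $T/2$ of this sum has an unused row, since otherwise every row of the mode would be retained. Adding that row raises $F_2\ge T^2/2$ by at most $T+1$. The combined exchange multiplies $F$ by at most
\[
\frac{(\ell-2)^2+1}{(\ell-1)^2}\cdot\frac{(\ell+2)^2+1}{(\ell+1)^2}+O(\delta)
=\frac{\ell^4-6\ell^2+25}{\ell^4-2\ell^2+1}+O(\delta)<1.
\]
The run therefore ends with $k=2$, where $F_1\le5$ and $F_2\le(\ell+\ell')^2/2\le3\ell^2$. This proves (c). The ratio between the bounds in (b) and (c) is $\ell^2/75>N_\Sigma^2/2000$, so Lemma~\ref{lem:source} gives the last claim.
\end{proof}

The gap has the largest possible order for two rank-two modes with comparable row norms. In that setting \eqref{eq:fp} makes $F$ proportional to $|\cL_1|^2|\cL_2|^2$ up to constant factors, so any two feasible designs differ by a factor $O(L^2)$.

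\begin{corollary}[Cost of early stopping]\label{cor:stop}
For every sufficiently large even $n$, there is a two-mode rank-two instance with $N_\Sigma=\Theta(n)$ and $O(n)$-bit entries that has the following property. If PGX is limited to $2^{n/2}$ exchanges, or accepts only relative improvements of at least $2^{-n}$, then SR-CG returns an FP at least $N_\Sigma^2/2000$ times that returned with complete PGX. This holds for every choice among the improving exchanges.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:two} to the true instance whose weights and target are zero. Parts (a) and (c) handle the exchange limit. At the starting design every improving exchange lies within mode 1. By \eqref{eq:sim}, its relative gain is $O^*(\delta^4)<2^{-n}$, so the tolerance rule accepts none.
\end{proof}

\subsection{A- and D-optimal exchange}
For a retained Gram matrix $\mathbf G$, D-optimal exchange increases $\det\mathbf G$ and A-optimal exchange decreases $\operatorname{tr}\mathbf G^{-1}$. Both criteria favor longer rows, so the norm perturbations must change sign.

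\begin{corollary}[Two regressors]\label{cor:ad}
For each of the A- and D-criteria without repeated rows, there are $N$ rational candidates in $\mathbb R^2$ and a starting design from which every exchange run has $2^{\Omega(N)}$ steps. For every rule that selects improving exchanges, deciding whether the run from a given design ends with a given row is PSPACE-hard with two regressors.
\end{corollary}
\begin{proof}
The Gram eigenvalues are $(T\pm|z|)/2$. The two criteria are therefore equivalent to minimizing
\[
\Phi_D=\tfrac12\bigl(|z|^2-T^2\bigr),\qquad\Phi_A=\tfrac\ell2\bigl(|z|^2/T-T\bigr).
\]
Omit the heavy rows. Give the light rows modulus $1+\delta$ and the same sum as before, and put $T_0=\ell+(11m-1)\delta$. Give each site row modulus $1-\chi\sigma^2c_\alpha(s)/\ell$, with $\chi=1$ for $\Phi_D$ and $\chi=2$ for $\Phi_A$. On $\cL(\bs)$, each objective equals its value at $(T,z)=(T_0,0)$ plus $\sigma^2[E(\bs)+E_0+O^*(\delta)]$.

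Any exchange that does not correspond to a move gives either $T\le T_0-\delta/2$, or $T\le T_0$ and $|z|\ge\delta/4$. It increases the objective by $\Omega(\delta^2)$. Hence Lemma~\ref{lem:sim} holds for both criteria, and Lemmas~\ref{lem:source} and~\ref{lem:eval} apply to runs from $\cL(\bs^0)$.
\end{proof}

\section{Conclusion}
The per-pass analysis of SR-CG cannot be extended to a polynomial worst-case running time in exact arithmetic. This remains true at rank two, with nearly unit rows, with the algorithm's own starting design, and under every choice of improving swaps. With two modes, predicting the final allocation is PSPACE-hard, and stopping early can forfeit a quadratic factor in FP.

These results leave the approximation guarantee of \cite{srcg} intact, since it holds before PGX begins. They use high-precision entries and do not describe typical inputs. They also concern only the local optima that exchanges can reach from the starting design. We do not determine whether some other exchange-optimal design can always be found in polynomial time when the rank is fixed.

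\begin{thebibliography}{99}
\bibitem{ranieri} J. Ranieri, A. Chebira, and M. Vetterli, ``Near-optimal sensor placement for linear inverse problems,'' \emph{IEEE Trans. Signal Process.}, vol.~62, no.~5, 2014.
\bibitem{ortiz} G. Ortiz-Jim\'enez, M. Coutino, S. P. Chepuri, and G. Leus, ``Sparse sampling for inverse problems with tensors,'' \emph{IEEE Trans. Signal Process.}, vol.~67, no.~12, 2019.
\bibitem{srcg} H. Li, J. Xu, and Z. Xie, ``Spectral-residual continuous greedy for tensor sampling,'' arXiv:2609.14346, 2026.
\bibitem{fedorov} V. V. Fedorov, \emph{Theory of Optimal Experiments}, Academic Press, 1972.
\bibitem{madan} V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, ``Combinatorial algorithms for optimal design,'' in \emph{Proc. COLT}, 2019.
\bibitem{lau} L. C. Lau and H. Zhou, ``A local search framework for experimental design,'' \emph{SIAM J. Comput.}, vol.~51, no.~4, 2022.
\bibitem{sy} A. A. Sch\"affer and M. Yannakakis, ``Simple local search problems that are hard to solve,'' \emph{SIAM J. Comput.}, vol.~20, no.~1, 1991.
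\bibitem{papp} D. Papp, ``On the complexity of local search in unconstrained quadratic binary optimization,'' arXiv:math/0701184.
\bibitem{manthey} B. Manthey, N. Morawietz, J. van Rhijn, and F. Sommer, ``Complexity of local search for Euclidean clustering problems,'' arXiv:2312.14916.
\bibitem{rohwedder} L. Rohwedder, A. Safari, and T. Vredeveld, ``A $k$-swap local search for makespan scheduling,'' arXiv:2401.05956.
\bibitem{vattani} A. Vattani, ``$k$-means requires exponentially many iterations even in the plane,'' \emph{Discrete Comput. Geom.}, vol.~45, 2011.
\bibitem{rw} T. Roughgarden and J. R. Wang, ``The complexity of the $k$-means method,'' in \emph{Proc. ESA}, 2016.
\bibitem{fj} J. Fearnley and M. Jurdzi\'nski, ``Reachability in two-clock timed automata is PSPACE-complete,'' \emph{Inform. Comput.}, vol.~243, 2015.
\bibitem{goyal} V. K. Goyal, J. Kova\v cevi\'c, and J. A. Kelner, ``Quantized frame expansions with erasures,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~10, no.~3, 2001.
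\bibitem{sm} L. J. Stockmeyer and A. R. Meyer, ``Word problems requiring exponential time,'' in \emph{Proc. STOC}, 1973.
\end{thebibliography}
\end{document}
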